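\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remrk}{Remark}
\newtheorem{example}{Example}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\FCL}{\mathbf{F}_{\mathrm{CL}}}
\newcommand{\FIQ}{\mathbf{F}_{\mathrm{IQ}}}

\begin{document}

\title{Eigenvalue Water-Filling for Networked Control with an Energy
Harvesting Sensor: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the event-driven water-filling precoder that Cai and Lau
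derived by minimizing a Lyapunov drift bound for a MIMO networked control
system. We solve their minimization problem by a short direct argument: one
singular value decomposition, the scalar Cauchy--Schwarz inequality, and an
integration over the water level. It needs neither KKT conditions nor
Lidskii's theorem. Their statement requires a correction. The printed formula
is optimal if the real part in the objective is dropped, and hence among
precoders whose received Gram matrix is real. For the problem as posed, with a
real state and an arbitrary complex precoder, the same formula is optimal once
every channel eigenbeam is listed twice, in phase and in quadrature. The
dormant-mode threshold is unchanged. We also determine exactly when the printed
formula solves the problem as posed. The results hold for every nonzero
channel, every positive definite error covariance and every battery level.
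\end{abstract}

\section{Introduction}

In a networked control system (NCS), a sensor reports the state of a plant to a
remote controller. A sensor that runs on harvested energy must decide in each
slot whether to transmit and, if it has several antennas, which state
directions to send on which beams. Cai and Lau \cite{CL} reduce this decision
to a matrix optimization problem, which is not convex in the precoder. Their
main result \cite[Theorem 1]{CL} is a closed-form solution. Below a threshold
the sensor is silent, and above it the sensor water-fills over matched
eigenvectors of the channel and of the error covariance.

The trace in their objective, without its real part, also arises in training
design for correlated MIMO channels. There the aligned water-filling structure
is known \cite{LWH,BO}; see \cite{HLW} for related trace problems. The work in
any proof is to show that the eigenvectors should be aligned, and in which
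order. Two methods are in use, and both are reviewed in \cite{XJZ}.

The first method starts from the KKT conditions. In \cite{CL}, and later in
\cite{KS}, these conditions are used to reduce the matrix problem to a diagonal
one, which is then solved as a convex program. As explained in \cite{XJZ},
stationarity alone determines neither the pairing of the eigenvectors nor the
set of modes that are switched off, so a further comparison is needed. The
second method uses majorization \cite{PCL,BO,XJZ} and gives the shortest
earlier argument known to us. It obtains the alignment from Lidskii's theorem
on the eigenvalues of a sum of Hermitian matrices, together with Schur
convexity and a trace rearrangement inequality.

In this paper we decompose the \emph{receiver} instead of the precoder. In the
singular bases of the Wiener receiver composed with the channel, the required
bound holds entry by entry. The contributions are as follows.
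\begin{itemize}
\item \textbf{Direct Proof of Water-Filling:} A single chain of inequalities
gives the eigenvectors, their order and the power allocation (Lemma
\ref{lem}). Repeated eigenvalues need no separate treatment. The
drift-minimizing precoder follows by a change of variables (Theorem
\ref{main}).
\item \textbf{Corrected Closed Form:} Read literally, \cite[Theorem 1]{CL} is
false (Example \ref{ex}), because one complex eigenbeam can carry two real
state components. We prove the printed formula for the objective without the
real part, and a corrected formula for the objective as posed. We then identify
all instances in which the printed formula is optimal as posed (Theorem
\ref{exact}).
\item \textbf{Error Bound Used for Stability:} The stability analysis in
\cite{CL} uses the closed form through one inequality. For channels of rank at
least the state dimension and a nonempty battery, we prove that inequality for
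both precoders (Corollary \ref{cor}). The rest of that analysis is outside the
scope of this paper.
\end{itemize}

The individual tools are classical. Exchanging the roles of transmitter and
receiver is familiar from MSE duality \cite{SSB}. Our integration step combines
the layer-cake representation \cite{LL} with Ky Fan's maximum principle
\cite{Fan}, whose short proof is included. Treating the in-phase and quadrature
components as separate real channels is also standard; see, e.g., \cite{CZH}.

\textit{Notation:} We write $(\cdot)^T$ and $(\cdot)^H$ for transpose and
conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and
Frobenius norms. Further, $\RE$ is the entrywise real part, $\mathrm{i}^2=-1$,
$[x]^+=\max\{x,0\}$, and $\m e_j$ is the $j$-th coordinate vector. The
expression $\Tr(\m Z)^{-1}$ is the trace of $\m Z^{-1}$.

\section{System Model}

This section recalls the part of the model of \cite{CL} that defines the
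precoding problem. We fix one time slot and omit its index.

\subsection{Plant, Channel and Battery}

The plant has a real state $\m x\in\mathbb R^K$ and a transition matrix $\m A$.
We put $a=\|\m A\m A^T\|$. A limiter with range $L$ outputs a vector $\m q$ of
norm at most $M$, equal to $(M/L)\m x$ unless the limiter saturates. The
controller receives $\m H\m F\m q$ in complex Gaussian noise, where
$\m H\in\mathbb C^{N_c\times N_s}$ is the channel and
$\m F\in\mathbb C^{N_s\times K}$ is the precoder. The virtual estimation error
covariance is $\Sig$. The battery has capacity $\theta$ and holds energy $E$.
In a slot of length $\tau$, the precoder is charged the energy
\[
\En(\m F)=M^2\tau\|\m F\|_F^2 ,
\]
and it is \emph{feasible} if $\En(\m F)\le E$.

\begin{assumption}\label{ass}
\textsl{(Standing Conditions)} $K\le\min\{N_s,N_c\}$, $\m H\ne\m 0$, $\Sig$ is
real symmetric positive definite, $a,L,M,\tau>0$, and $0\le E\le\theta$.
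\end{assumption}

These conditions are part of the setting of \cite{CL}, where $\Sig$ and the
$K$ largest singular values of $\m H$ are inverted and the battery is capped at
$\theta$. In \cite{CL}, $L$ is a particular function of $\Sig$. Here it may be
any positive number.

\subsection{Drift Minimization}

\begin{problem}\label{prob}
\textsl{(Precoding Problem \cite[Problem 1]{CL})} Minimize
\begin{equation}\label{J}
J(\m F)=(\theta-E)\,\En(\m F)
+\frac a2\Tr\Big(\frac{2M^2}{L^2}\RE\{\m F^H\m H^H\m H\m F\}+\Sig^{-1}\Big)^{-1}
\end{equation}
over all feasible $\m F\in\mathbb C^{N_s\times K}$.
\end{problem}

Let $J_0$ be the function obtained by deleting $\RE$ from \eqref{J}. The two
functions agree whenever the received Gram matrix $\m F^H\m H^H\m H\m F$ is
real. This is the case, for instance, if both $\m H$ and $\m F$ are real.

\section{Event-Driven Water-Filling Solution}

We first state an unconstrained inequality. We then use it to solve Problem
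\ref{prob}, and compare the solution with the formula in \cite{CL}.

\subsection{Water-Filling Inequality}

\begin{lemma}\label{lem}
\textsl{(Unconstrained Water-Filling)} Let $N\ge K$, let
$\m G=\diag(g_1,\dots,g_N)$ with $g_1\ge\dots\ge g_N\ge0$, and let
$\m D=\diag(d_1,\dots,d_K)$ with $0<d_1\le\dots\le d_K$. Then
\[
\Phi(\m X)=\Tr(\m X^H\m G^2\m X+\m D)^{-1}+\|\m X\|_F^2
\]
is minimized over $\mathbb C^{N\times K}$ by the real matrix $\m X^\star$ whose
only nonzero entries are $\m X^\star_{kk}=\sqrt{g_k-d_k}/g_k$, for those
$k\le K$ with $g_k>d_k$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix \ref{app:lem}.
\end{IEEEproof}

\begin{remrk}
\textsl{(Comparison with the Majorization Proof)} Suppose $g_N>0$, and let
$z_1\ge\dots\ge z_K$ be the eigenvalues of $\m X^H\m G^2\m X$. The majorization
proof establishes
\[
\|\m X\|_F^2\ge\sum_k\frac{z_k}{g_k^2},\qquad
\Tr(\m X^H\m G^2\m X+\m D)^{-1}\ge\sum_k\frac1{z_k+d_k},
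\]
and then optimizes the $z_k$. The first bound is a rearrangement inequality of
about the same difficulty as Step 2 of Appendix \ref{app:lem}. The second needs
Lidskii's theorem and the Hardy--Littlewood--P\'olya inequality
\cite[Chs.~II--III]{Bh}. Even the short proof of Lidskii's theorem in \cite{LM}
relies on Weyl's monotonicity theorem. Our proof replaces these three theorems
by the Cauchy--Schwarz inequality for a sum of two terms, and the integral in
Step 2 performs the scalar optimization as well.
\end{remrk}

\subsection{Drift-Minimizing Precoder}

Let $\m u_1,\dots,\m u_{N_s}$ be orthonormal eigenvectors of $\m H^H\m H$ with
eigenvalues $\pi_l^2$, where $\pi_1\ge\dots\ge\pi_{N_s}\ge0$. Write
$\Sig=\m S\diag(\lambda_1,\dots,\lambda_K)\m S^T$, where
$\m S=[\m s_1,\dots,\m s_K]$ is real orthogonal and
$\lambda_1\ge\dots\ge\lambda_K>0$. We use two lists of beams $\m b_l$ with
gains $\sigma_l$:
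\begin{align*}
\text{single list:}\quad
&(\m b_l)=(\m u_1,\m u_2,\dots),
&&(\sigma_l)=(\pi_1,\pi_2,\dots),\\
\text{doubled list:}\quad
&(\m b_l)=(\m u_1,\mathrm i\m u_1,\m u_2,\mathrm i\m u_2,\dots),
&&(\sigma_l)=(\pi_1,\pi_1,\pi_2,\pi_2,\dots).
\end{align*}
Their lengths are $N=N_s$ and $N=2N_s$. For either list, and for $\beta\ge0$
with $\theta-E+\beta>0$, define
\begin{gather}
\nu=\frac1L\sqrt{\frac{a}{(\theta-E+\beta)\tau}},\qquad
y_k=\Big[\nu\sigma_k-\frac1{\lambda_k}\Big]^+\quad(1\le k\le K),\label{y}\\
\m F(\beta)=\frac LM\sum_{k:\,y_k>0}\frac{\sqrt{y_k/2}}{\sigma_k}\,
\m b_k\m s_k^T.\label{F}
\end{gather}
Mode $k$ is \emph{active} if $y_k>0$. Since $y_1\ge\dots\ge y_K$, the active
modes come first. We call $\beta$ \emph{admissible} if $\En(\m F(\beta))\le E$,
with equality when $\beta>0$.

\begin{thm}\label{main}
\textsl{(Closed-Form Solution)} Under Assumption \ref{ass}, each list has an
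admissible $\beta$, and all admissible values for that list give the same
precoder \eqref{F}. Denote it by $\FCL$ for the single list and by $\FIQ$ for
the doubled list.
\begin{itemize}
\item \textbf{Single List:} $\FCL$ minimizes $J_0$ over all feasible precoders.
It also minimizes $J$ over the feasible precoders for which
$\m F^H\m H^H\m H\m F$ is real.
\item \textbf{Doubled List:} $\FIQ$ minimizes $J$ over all feasible precoders,
that is, it solves Problem \ref{prob}.
\item \textbf{Dormant Mode:} If $\theta-E>a\lambda_1^2\pi_1^2/(\tau L^2)$, then
$\FCL=\FIQ=\m 0$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remrk}
\textsl{(Relation to the Printed Statement)} $\FCL$ is exactly the precoder of
\cite[Theorem 1]{CL}, with the same rule for $\beta$. The dormant condition
there asks that the diagonal matrix with entries
$\theta-E-a\lambda_k^2\pi_k^2/(\tau L^2)$ be positive definite. Its smallest
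entry is the first, so this is the condition above. Thus $\FIQ$ has the same
trigger and the same water-filling form as $\FCL$. It differs by using the gain
$\pi_{\lceil k/2\rceil}$ in place of $\pi_k$, and it occupies at most
$\lceil K/2\rceil$ eigenbeams.
\end{remrk}

\subsection{Range of Validity of the Printed Formula}

\begin{thm}\label{exact}
\textsl{(Exact Condition)} Under Assumption \ref{ass}, $\FCL$ solves Problem
\ref{prob} if and only if $\pi_k=\pi_1$ for every mode $k$ that is active in
$\FIQ$.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix \ref{app:exact}.
\end{IEEEproof}

In particular, the printed statement is true for $K=1$. If $\pi_1>\pi_2$, it is
true exactly when $\FIQ$ has at most one active mode.

\begin{example}\label{ex}
\textsl{(Two State Components on One Beam)} Let $K=N_s=N_c=2$, $\m A=2\m I$,
$\Sig=\m I$, $M=\tau=E=1$ and $\theta=2$. For any value of $L$, take
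$\m H=L\diag(2,1)$. Then $a=4$, and $\beta=0$ is admissible for both lists.
With $\m u_k=\m s_k=\m e_k$ we obtain
\[
\FCL=\begin{bmatrix}\sqrt{3/8}&0\\0&\sqrt{1/2}\end{bmatrix},\qquad
\FIQ=\sqrt{\frac38}\begin{bmatrix}1&\mathrm i\\0&0\end{bmatrix}.
\]
Their energies are $7/8$ and $3/4$, so both are feasible. Substitution in
\eqref{J} gives
\[
J(\FCL)=\frac78+2\Big(\frac14+\frac12\Big)=\frac{19}8,\qquad
J(\FIQ)=\frac34+2\Big(\frac14+\frac14\Big)=\frac{14}8 .
\]
\end{example}

The proof in \cite{CL} does pass to real coordinates, in which every singular
value appears twice. It then keeps only the first $K$ rows of the unknown
matrix. That step discards the quadrature copies of the strongest beams.

\section{Error Bound for the Stability Analysis}

The proofs of \cite[Theorems 2 and 3]{CL} use the closed form only to bound the
trace in \eqref{J}. Such a bound follows from optimality alone, so it survives
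the correction.

\begin{cor}\label{cor}
\textsl{(One-Slot Error Bound)} Suppose that Assumption \ref{ass} holds, $E>0$
and $\pi_K>0$. Put $\tilde\pi_k=\pi_k/\sum_{j\le K}\pi_j^{-1}$. Then both
$\m F=\FCL$ and $\m F=\FIQ$ satisfy
\begin{equation}\label{bound}
\Tr\Big(\frac{2M^2}{L^2}\RE\{\m F^H\m H^H\m H\m F\}+\Sig^{-1}\Big)^{-1}
\le\sum_{k=1}^K\min\Big\{\frac{\tau L^2}{2E\tilde\pi_k},\lambda_k\Big\}
+\frac{\theta^2}{2a}.
\end{equation}
\end{cor}
\begin{IEEEproof}
The proof is in Appendix \ref{app:cor}.
\end{IEEEproof}

The bound at the start of the proof of \cite[Theorem 2]{CL} has the right side
$\sum_k\min\{\tau L^2\mathcal M(\m A)/(E\tilde\pi_k),\lambda_1\}+\theta^2/a$,
where $\mathcal M(\m A)\ge1$ is the instability measure of the plant. It is
therefore implied by \eqref{bound}. We make no claim about the other steps of
that stability analysis.

\section{Conclusion}

Decomposing the receiver reduces the drift minimization problem of Cai and Lau
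to a scalar inequality and one integral. The argument proves their formula for
the objective without the real part. For a real state sent over a complex
channel, it proves the same formula with each eigenbeam used in phase and in
quadrature, and with the same dormant-mode threshold.

\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lem}

Fix $\m X$. Both $\Phi(\m X)$ and $\Phi(\m X^\star)$ are continuous in $\m G$,
so we may assume that $g_N>0$.

\emph{Step 1: Decompose the receiver.} Put $\m P=(\m X^H\m G^2\m X+\m D)^{-1}$
and $\m R=\m P\m X^H\m G^2$. Thus $\m R$ is the Wiener receiver
$\m P\m X^H\m G$ composed with the channel $\m G$. The identities
$\m I=\m P\m P^{-1}$ and $\m P=\m P\m P^{-1}\m P$ read
\begin{equation}\label{id}
\m I=\m P\m D+\m R\m X,\qquad \m P=\m P\m D\m P+\m R\m G^{-2}\m R^H .
\end{equation}
Take a singular value decomposition
$\m R=\sum_{k=1}^K\sqrt{t_k}\,\m p_k\m r_k^H$, with $t_k\ge0$ and with
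orthonormal families $\m p_k\in\mathbb C^K$ and $\m r_k\in\mathbb C^N$. The
first identity gives
$\m p_k^H\m e_j=d_j\,\m p_k^H\m P\m e_j+\sqrt{t_k}\,\m r_k^H\m X\m e_j$. By
Cauchy--Schwarz,
\[
\frac{|\m p_k^H\m e_j|^2}{d_j+t_k}
\le d_j|\m p_k^H\m P\m e_j|^2+|\m r_k^H\m X\m e_j|^2 .
\]
Summed over $j$ and $k$, the right side is at most
$\Tr(\m P\m D\m P)+\|\m X\|_F^2$. Add $\Tr(\m R\m G^{-2}\m R^H)$ to both sides
and use the second identity in \eqref{id}:
\begin{equation}\label{step1}
\sum_{k=1}^K\Big(\m p_k^H(\m D+t_k\m I)^{-1}\m p_k
+t_k\,\m r_k^H\m G^{-2}\m r_k\Big)\le\Phi(\m X).
\end{equation}

\emph{Step 2: Integrate over the level.} If $\m C=\diag(c_1,c_2,\dots)$ with
$c_1\ge c_2\ge\cdots$, and $\m v_1,\dots,\m v_m$ are orthonormal, then
\begin{equation}\label{fan}
\sum_{k\le m}\m v_k^H\m C\m v_k\le c_1+\dots+c_m .
\end{equation}
Indeed, the left side is $\sum_jw_jc_j$, where the weights
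$w_j=\sum_k|\m v_k^H\m e_j|^2$ lie in $[0,1]$ and sum to $m$, and
$\sum_jw_j(c_j-c_m)\le\sum_{j\le m}(c_j-c_m)$.

Subtract \eqref{step1} from $\Phi(\m 0)=\sum_k\m p_k^H\m D^{-1}\m p_k$, and
write the $k$-th term as an integral over $0\le s<t_k$. For each $s$, apply
\eqref{fan} to $\m C=(\m D+s\m I)^{-2}$ and to $\m C=-\m G^{-2}$, with
$m=\#\{k:t_k>s\}$ in both cases. This gives
\begin{align*}
\Phi(\m 0)-\Phi(\m X)
&\le\int_0^\infty\sum_{k:\,t_k>s}
\Big(\m p_k^H(\m D+s\m I)^{-2}\m p_k-\m r_k^H\m G^{-2}\m r_k\Big)\,ds\\
&\le\int_0^\infty\sum_{k=1}^K\Big[\frac1{(d_k+s)^2}-\frac1{g_k^2}\Big]^+ds\\
&=\sum_{k:\,g_k>d_k}\Big(\frac1{d_k}-\frac1{g_k}-\frac{g_k-d_k}{g_k^2}\Big)
=\Phi(\m 0)-\Phi(\m X^\star).
\end{align*}
Hence $\Phi(\m X)\ge\Phi(\m X^\star)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}\label{app:main}

\emph{Choice of $\beta$.} We have
$\En(\m F(\beta))=\frac{\tau L^2}2\sum_{k:\,y_k>0}y_k/\sigma_k^2$. Each $y_k$
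is continuous and nonincreasing in $\beta$, and vanishes for large $\beta$. If
$E=\theta$, then $y_1\to\infty$ as $\beta\downarrow0$, because $\pi_1>0$. So
either $\beta=0$ is admissible, or the intermediate value theorem gives a
$\beta>0$ with energy $E$. If $\beta<\beta'$ are both admissible, then
$E=\En(\m F(\beta'))\le\En(\m F(\beta))\le E$, so they give the same $y_k$.

\emph{Optimality.} Fix an admissible $\beta$. Every precoder can be written as
\[
\m F=\frac{\nu L}{\sqrt2\,M}\,\m T\m X\m S^T,\qquad \m T=[\m b_1,\dots,\m b_N],
\]
with $\m X\in\mathbb C^{N\times K}$ for the single list and
$\m X\in\mathbb R^{N\times K}$ for the doubled list. For the single list,
$\m T^H\m T=\m I$ and $\m T^H\m H^H\m H\m T=\diag(\sigma_l^2)$. For the doubled
list, the same equations hold after taking real parts. Let $\hat J$ be $J_0$ in
the first case and $J$ in the second. Since
$(\theta-E+\beta)\tau\nu^2L^2=a$, substitution gives
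\begin{equation}\label{lag}
\hat J(\m F)+\beta\,\En(\m F)=\frac a2\,\Phi(\m X),
\qquad\text{with } g_l=\nu\sigma_l,\quad d_k=1/\lambda_k .
\end{equation}
By Lemma \ref{lem}, this is minimized by the real matrix $\m X^\star$, which
corresponds to $\m F(\beta)$. For every feasible $\m F$ we conclude that
\[
\hat J(\m F)\ge\hat J(\m F)+\beta\big(\En(\m F)-E\big)
\ge\hat J(\m F(\beta))+\beta\big(\En(\m F(\beta))-E\big)=\hat J(\m F(\beta)).
\]
The received Gram matrix of $\FCL$ is
$\frac{L^2}{2M^2}\sum_ky_k\m s_k\m s_k^T$, which is real. As $J=J_0$ on
precoders with a real received Gram matrix, $\FCL$ minimizes $J$ among the
feasible ones.

\emph{Dormant mode.} The stated inequality gives $\nu\pi_1<1/\lambda_1$ for
every $\beta\ge0$. Both lists have $\sigma_1=\pi_1$, so all $y_k$ vanish.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{exact}}\label{app:exact}

Let $\beta$, $\nu$ and $y_k$ belong to $\FIQ$, whose gains are
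$\sigma_k=\pi_{\lceil k/2\rceil}\ge\pi_k$.

Suppose that $\pi_k=\pi_1$ for all active $k$. Then $\sigma_k=\pi_k$ for active
$k$, and $\nu\pi_k\le\nu\sigma_k\le1/\lambda_k$ for the others. At this
$\beta$, the two lists therefore give the same $y_k$, the same energy and the
same value of $J$. So $\beta$ is admissible for the single list too, and
$J(\FCL)=J(\FIQ)$.

For the converse, define
\[
\phi_k(g)=\min_{x\ge0}\Big\{\frac1{g^2x+1/\lambda_k}+x\Big\}
=\begin{cases}\lambda_k,&0\le g\le1/\lambda_k,\\
2/g-1/(\lambda_kg^2),&g\ge1/\lambda_k.\end{cases}
\]
This function is nonincreasing, and strictly decreasing for $g\ge1/\lambda_k$.
Suppose that some active $k$ has $\pi_k<\pi_1$, and take the smallest such $k$.
Then $k\ge2$, $\sigma_k=\pi_1>\pi_k$ and $\nu\sigma_k>1/\lambda_k$, so
$\phi_k(\nu\pi_k)>\phi_k(\nu\sigma_k)$. Identity \eqref{lag} does not use
admissibility, so it applies to the single list with the present $\beta$. There
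$\FCL$ corresponds to a diagonal $\m X$. Since $\FCL$ is feasible and
$J(\FCL)=J_0(\FCL)$,
\[
J(\FCL)+\beta E\ge\frac a2\sum_{j=1}^K\phi_j(\nu\pi_j)
>\frac a2\sum_{j=1}^K\phi_j(\nu\sigma_j)=J(\FIQ)+\beta E .
\]
Thus $\FCL$ is not optimal. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{app:cor}

Let $\m F_0$ be given by \eqref{F} for the single list, with $y_k$ replaced by
$z_k=2E\tilde\pi_k/(\tau L^2)$. Its energy is
$E\sum_k\tilde\pi_k/\pi_k^2=E$, and its received Gram matrix is real. By
Theorem \ref{main}, both $\m F=\FCL$ and $\m F=\FIQ$ satisfy
\[
J(\m F)\le J(\m F_0)=(\theta-E)E+\frac a2\sum_{k=1}^K\frac1{z_k+1/\lambda_k}
\le\frac{\theta^2}4+\frac a2\sum_{k=1}^K\min\Big\{\frac1{z_k},\lambda_k\Big\}.
\]
The left side of \eqref{bound} is at most $2J(\m F)/a$, which proves the bound.
\hfill$\blacksquare$

\end{document}
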